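# The evaluation complexity of smooth variational inequalities on weakly compact sets of densities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations of a mapping $T$ are needed to solve a variational inequality to accuracy $\varepsilon$ on a closed convex set $\Omega$ of probability densities. The mapping is assumed bounded and Hölder smooth of order $r>1$, from $L^1$ into $L^\infty$, on the set of all densities. No monotonicity is assumed. The worst-case number of evaluations is finite for every $\varepsilon$ if and only if $\Omega$ is weakly compact. If $\int x^2\le M$ on $\Omega$, where $M\ge2$, a deterministic method needs at most $M^{C\varepsilon^{-\gamma}}$ evaluations, whatever the dimension, where $\gamma=\max\{1/(r-1),2/r\}$. For the densities bounded by $M$ on an atomless space and for small $\varepsilon$, every randomized method needs at least $M^{c\varepsilon^{-\gamma}}$ evaluations.

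**Keywords** Nonmonotone variational inequalities · Weak compactness · Evaluation complexity · Polynomial approximation

## 1 Introduction

Let $(S,\mu)$ be a probability space, let $X=L^1(\mu)$ and $X^*=L^\infty(\mu)$, and write $\langle y,x\rangle=\int yx\,d\mu$. Put

$$\Delta=\Big\{x\in X: x\ge0,\ \int x\,d\mu=1\Big\},\qquad \Omega_M=\{x\in\Delta:x\le M\}.$$

The letter $\Omega$ always denotes a nonempty closed convex subset of $\Delta$. By the Dunford–Pettis theorem, $\Omega$ is weakly compact exactly when it is uniformly integrable. Given $T:\Delta\to X^*$, a point $x\in\Omega$ is an *$\varepsilon$-solution* of VI$(T,\Omega)$ if

$$\langle T(x),u-x\rangle\ge-\varepsilon\quad\text{for all }u\in\Omega .$$

It is a *solution* if this holds with $\varepsilon=0$.

Chiang [6], extending a result of Bianchi, Hadjisavvas and Schaible [3], proved the following in every normed space. If $\Omega$ is nonempty, convex and weakly compact, then VI$(T,\Omega)$ has a solution whenever $T$ satisfies the *(WSC) condition*: for every sequence $x_n$ converging weakly to $x$ in $\Omega$,

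$$\liminf_{n\to\infty}\langle T(x_n),u-x_n\rangle\le\langle T(x),u-x\rangle\quad\text{for all }u\in\Omega.$$

See [16] for the relation between conditions of this kind and Brezis pseudomonotonicity. The proof in [6] passes through all finite subsets of $\Omega$, and gives no bound on the work needed to find an $\varepsilon$-solution.

For monotone Lipschitz mappings, such bounds are known and depend little on the dimension [13]. Without monotonicity, the number of evaluations needed for Brouwer-type problems grows exponentially with the dimension [10], also for randomized methods [2] and in the Euclidean norm [14]. One would therefore expect no finite bound on a set that is only weakly compact. We show that for smooth mappings on densities, weak compactness is exactly the condition for a finite bound.

Write $r=\nu+\alpha\ge1$, where $\nu\ge0$ is an integer and $0<\alpha\le1$. For a mapping $T$ into $X^*$ that is $\nu$ times Fréchet differentiable near $\Delta$, let $[T]_r$ be the largest of the numbers

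$$\sup_{x\in\Delta}\|D^jT(x)\|\quad(1\le j\le\nu),\qquad \sup_{x\ne x'\in\Delta}\frac{\|D^\nu T(x)-D^\nu T(x')\|}{\|x-x'\|_1^{\alpha}}.$$

Let $\mathcal S_r$ be the class of mappings with $\sup_\Delta\|T\|_\infty\le1$ and $[T]_r\le1$. If $S$ consists of $n$ points of equal mass, then $\Delta$ is the standard simplex after rescaling. In simplex coordinates, $\mathcal S_2$ contains every $C^2$ mapping whose components and their first and second partial derivatives are bounded by $1$.

A *method* evaluates $T$ at adaptively chosen points of $\Delta$ and then returns a point of $\Omega$. An evaluation returns the whole function $T(x)$, and other computations are not counted. Let $N_r(\Omega,\varepsilon)\le\infty$ be the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every $T\in\mathcal S_r$. Define $N_r^{\rm ran}(\Omega,\varepsilon)\le N_r(\Omega,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $1/2$. For $r>1$, put

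$$s=\min\{r-1,\ r/2\},\qquad \gamma=1/s.$$

The main result is that for $r>1$, $M\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$M^{c\varepsilon^{-\gamma}}\le N_r^{\rm ran}(\Omega_M,\varepsilon)\le N_r(\Omega_M,\varepsilon)\le M^{C\varepsilon^{-\gamma}}.$$

Here $c,C,\varepsilon_0>0$ depend only on $r$. The upper bound holds for every $\mu$, and the lower bound for atomless $\mu$.

The closest earlier result known to us is due to Daskalakis, Golowich, Haghtalab and Shetty [7]. For normal-form games with a fixed number of players, they find approximate equilibria against deviations of bounded density by a randomized method whose cost is independent of the number of actions. They query single payoffs and also bound the running time, but their mappings are multilinear of fixed degree. The present results concern arbitrary smooth mappings and arbitrary weakly compact convex sets of densities.

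Section 2 proves a polynomial approximation theorem with constants independent of $S$. In Sect. 3 it is combined with Chiang's theorem to give the upper bound. Section 4 contains the lower bounds and the characterization of weak compactness.

## 2 Approximation by kernel mappings

For $A\in L^\infty(S^{m+1})$, define $T_A:X\to X^*$ by

$$T_A(x)(\omega_0)=\int A(\omega_0,\dots,\omega_m)\,x(\omega_1)\cdots x(\omega_m)\,d\mu^m .$$

Thus $\langle T_A(x),u\rangle=\langle A,u\otimes x^{\otimes m}\rangle$.

**Theorem 2.1** *Let $r>1$. There is a constant $C_r$ such that for every $T\in\mathcal S_r$ and $m\ge1$, some $A\in L^\infty(S^{m+1})$ satisfies*

$$\|A\|_\infty\le(m+1)^{2s},\qquad \sup_{x\in\Delta}\|T(x)-T_A(x)\|_\infty\le C_rm^{-s}.$$

For $r\le2$ this is a form of Bernstein approximation, that is, of replacing a density by an empirical measure. Bernstein approximation is used for optimization on the simplex in [8]. Higher order expansions for empirical measures, and their extrapolation, appear in [5]. To reach the exponent $r/2$ for every real $r>2$, we correct each sampling step of length $\delta$ by steps of length about $\sqrt\delta$ with small signed weights.

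**Lemma 2.1** *Let $r>1$. There are $\delta_0\in(0,1]$ and $C$, depending only on $r$, such that for $0<\delta\le\delta_0$ there are finitely many $h_l\in[\delta,1]$ and $c_l\in\mathbb R$ with*

$$\sum_l c_l=1,\qquad \sum_l c_lh_l^j=0\quad(2\le j\le\nu),$$

$$\sum_l|c_l|\le1+\delta/2,\qquad \sum_l|c_l|h_l^r\le C\delta^{1+s}.$$

*Proof* If $r\le2$, take only $h_0=\delta$ and $c_0=1$. Otherwise put $h_0=\delta$, $v_0=1$ and $h_l=l\Lambda\sqrt\delta$ for $1\le l\le\nu-1$, where $\Lambda\ge1$. Solve the Vandermonde system

$$\sum_{l=1}^{\nu-1}v_l\,l^j=-(\sqrt\delta/\Lambda)^j\qquad(2\le j\le\nu).$$

The right sides are at most $\delta/\Lambda^2$ in absolute value. Hence $\Lambda$ can be fixed, depending only on $\nu$, so that $\sum_{l\ge1}|v_l|\le\delta/8$. Take $\delta_0=(\nu\Lambda)^{-2}$ and $c_l=v_l/\sum_iv_i$. The first three conditions follow, and the last sum is $O(\delta^r+\delta^{1+r/2})$. □

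*Proof of Theorem 2.1* Partition $S$ into sets $S_1,\dots,S_n$ of positive measure. Put $e_i=1_{S_i}/\mu(S_i)$ and $x[i]=\int_{S_i}x$, and let $\Delta'$ be the convex hull of the $e_i$. A *form of degree $m$* is an expression

$$\sum a_{i_1\dots i_m}\,x[i_1]\cdots x[i_m],\qquad a_{i_1\dots i_m}\in X^*.$$

Let $F$ be a mapping with $[F]_r<\infty$, and put $F_{il}(x)=F((1-h_l)x+h_le_i)$. Then $[F_{il}]_r\le(1-\delta)[F]_r$. We claim that for $x\in\Delta'$,

$$\Big\|F(x)-\sum_{l,i}c_l\,x[i]\,F_{il}(x)\Big\|_\infty\le C_1\delta^{1+s}[F]_r, \tag{1}$$

where $C_1$ depends only on $r$. Indeed, expand $F(x+h_l(e_i-x))$ at $x$ to order $\nu$. The remainder is at most $(2h_l)^r[F]_r$. The linear terms cancel because $\sum_ix[i](e_i-x)=0$, and the higher terms cancel by Lemma 2.1.

Fix $m_0\ge\max\{1,4s/\delta_0\}$ and put $\delta_m=4s/(m+m_0)$. Define $b_0=1$, $E_0=2$ and

$$b_m=(1+\delta_m/2)b_{m-1},\qquad E_m=(1-\delta_m/2)E_{m-1}+C_1\delta_m^{1+s}.$$

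Then every $F$ is within $E_m[F]_r$, on $\Delta'$, of a form of degree $m$ whose coefficients have norm at most $b_m\sup_\Delta\|F\|_\infty$. For $m=0$, use $F(e_1)$. For the inductive step, apply (1) with $\delta=\delta_m$, replace each $F_{il}$ by its form of degree $m-1$, and use $(1+\delta/2)(1-\delta)\le1-\delta/2$.

We have $b_m\le\exp\big(2s\sum_{i=1}^m(i+1)^{-1}\big)\le(m+1)^{2s}$. Choose $C_2\ge2(m_0+1)^s$ with $C_2s\ge C_1(4s)^{1+s}$. If $E_{m-1}\le C_2k^{-s}$, where $k=m+m_0$, then

$$E_m\le C_2k^{-s}(1-s/k)\le C_2(k+1)^{-s}.$$

By induction, $E_m\le C_2m^{-s}$ for $m\ge1$.

Now take finitely many points of $\Delta$. Choose the partition so that $\|x-\sum_ix[i]e_i\|_1\le m^{-s}$ at each of them. From the form for $T$, define $A=a_{i_1\dots i_m}(\omega_0)$ on $S\times S_{i_1}\times\dots\times S_{i_m}$. Since $T$ is $1$-Lipschitz on $\Delta$, at the chosen points we have

$$\|T(x)-T_A(x)\|_\infty\le(C_2+1)m^{-s}.$$

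For fixed $x$, this inequality defines a weak-star closed set of kernels. By weak-star compactness of the ball of radius $(m+1)^{2s}$, one kernel serves for all $x\in\Delta$. □

The next lemma is a special case of Ryan's theorem on polynomials in Dunford–Pettis spaces [15].

**Lemma 2.2** *Every $T_A$ satisfies the* (WSC) *condition, with a limit and with equality.*

*Proof* It suffices to show that $\langle A,f_n^0\otimes\dots\otimes f_n^m\rangle\to\langle A,f^0\otimes\dots\otimes f^m\rangle$ whenever $f_n^i\to f^i$ weakly for each $i$. This is clear for $m=0$. For $m\ge1$, induction shows that the uniformly bounded functions

$$y_n(\omega_0)=\langle A(\omega_0,\cdot),f_n^1\otimes\dots\otimes f_n^m\rangle$$

converge pointwise to the corresponding function $y$. The $f_n^0$ are uniformly integrable, so Egorov's theorem gives $\langle y_n-y,f_n^0\rangle\to0$. Also $\langle y,f_n^0\rangle\to\langle y,f^0\rangle$. □

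## 3 Upper bounds for VI

**Theorem 3.1** *For every $r>1$ there are $c,C>0$ with the following property. Let $0<\varepsilon\le1$ and $M\ge2$, and let $\Omega$ be weakly compact. Suppose that for each $x\in\Omega$ there is $x'$ with*

$$0\le x'\le x,\qquad \|x'\|_2^2\le M,\qquad \|x-x'\|_1\le c\,\varepsilon^{3+\gamma}.$$

*Then $N_r(\Omega,\varepsilon)\le M^{C\varepsilon^{-\gamma}}$, and all evaluations can be made in $\Omega$.*

The method solves the problem for a trial kernel, tests the answer against $T$, and corrects the kernel if the test fails. The correction follows the energy argument of Frieze and Kannan [9], in the truncated form of Trevisan, Tulsiani and Vadhan [17]. Chiang's theorem suits the trial problems because it requires neither reflexivity nor compactness of the range.

*Proof* Put

$$m=\lceil(4C_r/\varepsilon)^\gamma\rceil,\qquad B=(m+1)^{2s},\qquad R=4M^{m+1},\qquad\kappa=\frac{\varepsilon}{4R}.$$

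Since $(m+1)B=O(\varepsilon^{-2-\gamma})$, we can choose $c$ so that $c\,\varepsilon^{3+\gamma}\le\varepsilon/(16(m+1)B)$. Start from $A_0=0$, and repeat the following steps for $j=0,1,\dots$

1. Choose a solution $x_j$ of VI$(T_{A_j},\Omega)$. One exists by Lemma 2.2 and Chiang's theorem.
2. Evaluate $T(x_j)$. If $x_j$ is an $\varepsilon$-solution, stop. Otherwise choose $u_j\in\Omega$ with $\langle T(x_j),x_j-u_j\rangle>\varepsilon$.
3. Put $\varphi_j'=(x_j'-u_j')\otimes(x_j')^{\otimes m}$. Let $A_{j+1}$ be $A_j+\kappa\varphi_j'$, truncated pointwise to $[-B,B]$.

Let $A$ be the kernel from Theorem 2.1, which is used only in the analysis. It satisfies $\|A\|_\infty\le B$ and $\|T-T_A\|_\infty\le\varepsilon/4$ on $\Delta$.

Suppose that round $j$ does not stop, and put $\varphi_j=(x_j-u_j)\otimes x_j^{\otimes m}$. Then $\langle A,\varphi_j\rangle>\varepsilon/2$ and $\langle A_j,\varphi_j\rangle\le0$. Moreover,

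$$\|\varphi_j-\varphi_j'\|_1\le2(m+1)c\,\varepsilon^{3+\gamma}\le\frac{\varepsilon}{8B},\qquad\|\varphi_j'\|_2^2\le R.$$

As $\|A-A_j\|_\infty\le2B$, it follows that

$$\langle A-A_j,\varphi_j'\rangle\ge\varepsilon/4. \tag{2}$$

Truncation does not increase the pointwise distance to $A$. Hence

$$\|A-A_{j+1}\|_2^2\le\|A-A_j\|_2^2-\frac{\kappa\varepsilon}2+\kappa^2R=\|A-A_j\|_2^2-\frac{\varepsilon^2}{16R}.$$

Since $\|A\|_2\le B$, the number of evaluations is at most $1+64M^{m+1}B^2\varepsilon^{-2}\le M^{C\varepsilon^{-\gamma}}$. □

**Corollary 3.1** *Let $r>1$ and $0<\varepsilon\le1$. If $\Omega$ is weakly compact, then $N_r(\Omega,\varepsilon)<\infty$. If $\|x\|_2^2\le M$ on $\Omega$, where $M\ge2$, then $N_r(\Omega,\varepsilon)\le M^{C\varepsilon^{-\gamma}}$. This applies in particular to $\Omega_M$.*

*Proof* In the first case, take $x'=\min\{x,M\}$ with $M$ large, using uniform integrability. In the second case, $\Omega$ is uniformly integrable and we take $x'=x$. □

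In finite dimensions, the trial problems reduce to linear programs.

**Corollary 3.2** *Let $r>1$, $M\ge2$ and $0<\varepsilon\le1$, and let $S$ have $n$ points. For $T\in\mathcal S_r$, an $\varepsilon$-solution on $\Omega_M$ can be found with at most $M^{C\varepsilon^{-\gamma}}$ evaluations and a number of linear programs in $n$ variables that is bounded in terms of $r$, $M$ and $\varepsilon$ alone.*

*Proof* Take $x'=x$ and omit the truncation. Then (2) still holds if $x_j$ is only an $\varepsilon/4$-solution of the trial problem. We have $T_{A_j}(x)=y(z(x))$, where

$$z(x)=(\langle x_i,x\rangle)_{i<j}\in[0,M]^j,\qquad y(z)=\kappa\sum_{i<j}z_i^m(x_i-u_i).$$

For the supremum norms, $y$ has a Lipschitz constant $L$ depending only on $r,M,\varepsilon$. Put $h=\varepsilon/(16L)$. For each point $z$ of a grid of mesh $h$ in $[0,M]^j$, look for $x\in\Omega_M$ with

$$\|z(x)-z\|_\infty\le h,\qquad\langle y(z),x\rangle\le\min_{u\in\Omega_M}\langle y(z),u\rangle+2Lh.$$

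This takes two linear programs. An exact solution of the trial problem is feasible for some grid point, and every feasible point is an $\varepsilon/4$-solution. Step 2 takes one more linear program. □

The number of linear programs in this proof is doubly exponential in $\varepsilon^{-\gamma}$, and we do not claim that it is optimal.

## 4 Lower bounds for VI

This section proves the following two theorems.

**Theorem 4.1** *For every $r>1$ there are $c,\varepsilon_0>0$ such that, if $\mu$ is atomless, $M\ge2$ and $0<\varepsilon\le\varepsilon_0$, then*

$$N_r^{\rm ran}(\Omega_M,\varepsilon)\ge M^{c\varepsilon^{-\gamma}}.$$

**Theorem 4.2** *Let $r\ge1$, and suppose that $\Omega$ is not norm compact. There are $c,\varepsilon_0>0$, depending on $r$ and $\Omega$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(i) *If $r>1$, then $N_r^{\rm ran}(\Omega,\varepsilon)\ge\exp(c\,\varepsilon^{-1/(r-1)})$.*

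(ii) *If $r=1$, then $N_r^{\rm ran}(\Omega,\varepsilon)=\infty$.*

(iii) *If $\Omega$ is not weakly compact, then some $T\in\mathcal S_r$ has no $\varepsilon$-solution on $\Omega$.*

We place the solutions at the end of a long hidden path, as in [10,14]. Infinite paths are used in [11] to exclude approximate fixed points. The randomization follows the chain arguments of optimization theory; see [4]. The additional task here is to control higher derivatives on all of $\Delta$ at the optimal scale.

### 4.1 The chain mappings

Let $\mathcal P$ be the set of finitely supported nonnegative sequences $a=(a_k)_{k\ge0}$. We put $a_{-1}=0$.

**Lemma 4.1** *There are $\tau\in(0,1/4)$ and a mapping $G$ from $\mathcal P$ into its probability vectors with the following properties.*

(i) *If $k\ge1$ and $a_{k-1}=a_k=a_{k+1}=0$, then $G_k(a)=0$.*

(ii) *No $a\in\mathcal P$ satisfies $0\le G_k(a)-a_k\le3\tau$ for all $k$.*

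(iii) *On the sequences bounded by $B$ and supported in a given set of $K$ indices, $G$ is $C^\infty$. Its derivatives of order $j$ there are bounded in terms of $j,K,B$ alone.*

*Proof* Choose a smooth $\rho:\mathbb R\to[0,2]$ that equals $2$ on $(-\infty,3/5]$ and $0$ on $[7/10,\infty)$. Define the following functions of $a$:

$$v_k=a_{k-1}+a_k+a_{k+1},\qquad Q=\sum_ka_kv_k,\qquad d=\frac{Q-4/5}{8},$$

$$w_k=v_k+d\,(a_{k-1}-a_{k+1})+\rho(Q)1_{\{k=0\}},\qquad P=\sum_ka_kw_k=Q+\rho(Q)a_0.$$

On sequences of total mass at most $1$ we have $|d|\le1/10$ and $|Q(a)-Q(b)|\le6\|a-b\|_\infty$. So on these sequences, $P$ and all the $w_k$ have a common Lipschitz constant $C_0$ for the supremum norm.

For a probability vector $a$, put $W=\max_kw_k$ and

$$\Gamma(a)=W-P=\sum_ka_k(W-w_k).$$

We first show that $\Gamma(a)>0$. Otherwise $w_k=W$ on the support of $a$. Note that

$$w_{k+1}-w_k=d(a_k+a_{k+1})+(1-d)a_{k+2}-(1+d)a_{k-1}-\rho(Q)1_{\{k=0\}}. \tag{3}$$

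If $d>0$, then $\rho(Q)=0$, and (3) is positive at the least point of the support. This is impossible.

If $d\le0$, then $Q<1$, so the largest point $l$ of the support is at least $2$. By (3),

$$0\le w_l-w_{l-1}=d(a_{l-1}+a_l)-(1+d)a_{l-2}.$$

Hence $d=0$ and $a_{l-2}=0$. Thus $v_k=w_k=P=4/5$ on the support. Any two indices with $v_k>1/2$ differ by at most $2$, so the support lies in $\{l-1,l\}$. This gives $Q=1$, a contradiction.

Next we show that $\Gamma$ has a lower bound $c_0\in(0,1]$ on all probability vectors. Always $W\ge3/5$, since either $w_0\ge2$ or $W\ge Q>3/5$. If $k\ge1$ and $w_k>11/20$, then $v_k>1/2$. All such indices therefore lie in a block $\{j,j+1,j+2\}$ with $j\ge1$. The mass outside this block and the index $0$ is at most $20\Gamma(a)$. Move that mass to $0$, obtaining $a'$ with $\Gamma(a')\le(1+40C_0)\Gamma(a)$.

If $j>4$, translating the block to $\{4,5,6\}$ leaves $\Gamma(a')$ unchanged. So $\Gamma(a')$ is at least the minimum of $\Gamma$ on the simplex over $\{0,\dots,6\}$, which is positive. This gives $c_0$.

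We now use a variant of Nash's mapping [12]. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,c_0/4]$ and $1$ on $[c_0/2,\infty)$. Put

$$G_k(a)=\frac{a_k+\psi(w_k(a)-P(a))}{Z(a)},$$

where $Z(a)$ is the sum of the numerators. Since $P\ge0$, the numerator vanishes in the situation of (i). If $\sum_ka_k\le1/4$, then $w_0\ge2$ and $P<1$, so $Z\ge1$. Thus $Z\ge1/4$ everywhere. This proves (i). It also proves (iii), since at most $3K+1$ numerators are involved there.

Choose $\tau<1/4$ with $6C_0\tau\le c_0/4$. Suppose that $b=G(a)$ satisfies $a_k\le b_k\le a_k+3\tau$ for all $k$. Then $w_k-P$ changes by at most $c_0/4$ between $a$ and $b$. Some $j$ has $w_j(b)-P(b)\ge c_0$, and therefore $Z(a)=(a_j+1)/b_j>1$. On the other hand, some $k$ with $b_k>0$ has $w_k(b)\le P(b)$. For this $k$ we get $b_k=a_k/Z(a)<b_k$. The contradiction proves (ii). □

Fix smooth functions $\beta$ and $\sigma$ on $\mathbb R$ such that

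$$(t-2\tau)_+\le\beta(t)\le(t-\tau)_+,\qquad t\sigma(t)\ge0,$$

with $\sigma(t)=0$ for $|t|\le\tau/2$ and $\sigma(t)=\operatorname{sign}t$ for $|t|\ge\tau$. Call $g\in X^*$ *active* at $x$ if $|\langle g,x\rangle|\ge\tau/2$.

Consider pairs $(g_k,p_k)\in X^*\times\Omega$, $0\le k\le N$, satisfying

$$\|g_k\|_\infty\le B,\qquad\langle g_k,p_k\rangle=1,\qquad|\langle g_k,p_l\rangle|\le\tau/2\quad(k\ne l). \tag{4}$$

We allow $N=\infty$ if $\langle g_k,x\rangle\to0$ for every $x\in X$. For $x\in X$, put $t_k=\langle g_k,x\rangle$, with $t_k=0$ for $k>N$. The *chain mapping* $\Phi$ is defined by

$$a_k=\beta(t_k),\qquad b=G(a),\qquad\Phi(x)=\sum_{k\le N}\sigma(t_k-b_k)\,g_k.$$

**Lemma 4.2** (i) *The mapping $\Phi$ is $C^\infty$. If at most $K$ of the $g_k$ are active at $x\in\Delta$, then $\|D^j\Phi(x)\|$ is bounded in terms of $j,K,B$ alone, for every $j\ge0$.*

(ii) *Let $x\in\Omega$. If $N=\infty$, or if $g_N$ is not active at $x$, then $\langle\Phi(x),x-u\rangle\ge\tau/2$ for some $u\in\Omega$.*

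*Proof* Near a given point, no new index becomes active. By Lemma 4.1(i), the formula for $\Phi$ there involves only the active indices, their neighbours and the index $0$. So (i) follows from Lemma 4.1(iii).

In (ii), $b_k=0$ for $k>N$, and hence $u=\sum_kb_kp_k$ belongs to $\Omega$. By (4), $|\langle g_k,u\rangle-b_k|\le\tau/2$. Thus every term of

$$\langle\Phi(x),x-u\rangle=\sum_k\sigma(t_k-b_k)\,(t_k-\langle g_k,u\rangle)$$

is nonnegative. If $|t_k-b_k|\le\tau$ for all $k$, then $0\le b_k-a_k\le3\tau$ for all $k$, contrary to Lemma 4.1(ii). So some term is at least $\tau/2$. □

**Lemma 4.3** *Let $r=\nu+\alpha\ge1$, and let $\mathcal C$ be a finite family of pairs satisfying* (4). *Let $\chi:X\to[0,1]$ be a $C^\infty$ function equal to $1$ on $\Omega$. Suppose that*

(a) *at most $K$ members of $\mathcal C$ are active at each point of $\Delta\cap\operatorname{supp}\chi$;*

(b) *$\|D^j\chi\|\le L_j$ on $\Delta$ for $j\le\nu+1$, where $1=L_0\le\dots\le L_{\nu+1}$.*

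*Put $L=L_\nu^{1-\alpha}L_{\nu+1}^\alpha$. There is $c=c(r,K,B)>0$ such that $N_r^{\rm ran}(\Omega,\varepsilon)\ge N$ whenever $\varepsilon\le c/L$ and $N$ is a positive integer with $2(K+1)N^2<|\mathcal C|$.*

*Proof* Let $\Phi$ be built from distinct members of $\mathcal C$. Lemma 4.2(i) and the Leibniz rule give $\|D^j(\chi\Phi)\|\le CL_j$ on $\Delta$ for $j\le\nu+1$. Since $\min\{L_\nu,L_{\nu+1}t\}\le Lt^\alpha$, we have $\lambda\chi\Phi\in\mathcal S_r$ for $\lambda=c'/L$, where $c'=c'(r,K,B)>0$. Take $c=c'\tau/4$.

Consider a method that evaluates at $x_1,\dots,x_{N-1}$ and returns $x_N$. Draw $N+1$ pairs, indexed $0,\dots,N$, independently and uniformly from $\mathcal C$. Let $\Phi_j$ be given by the chain formula for the pairs $0,\dots,j$.

Run the method with the answer $\lambda\chi(x_j)\Phi_j(x_j)$ at its $j$th evaluation. In this run, $x_j$ is independent of the pairs $j,\dots,N$. Call the outcome *bad* if two pairs coincide, or if for some $1\le j\le k\le N$ we have $x_j\in\operatorname{supp}\chi$ and $g_k$ is active at $x_j$. By (a), a bad outcome has probability at most $(K+1)N^2/|\mathcal C|<1/2$.

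If the outcome is not bad, Lemma 4.1(i) gives $\chi(x_j)\Phi_j(x_j)=\chi(x_j)\Phi_N(x_j)$ for all $j$. The run is then the true run on $T=\lambda\chi\Phi_N\in\mathcal S_r$. Since $g_N$ is not active at $x_N$, Lemma 4.2(ii) shows that $x_N$ is not an $\varepsilon$-solution. By averaging, the method fails with probability greater than $1/2$ on some $T\in\mathcal S_r$. □

### 4.2 Proofs of the theorems

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

*Proof of Theorem 4.1* Put $q=\lfloor M\rfloor$ and $\theta=\tau^2/192$, and let $m\ge1$. Partition $S$ into cells $S_{ij}$ of equal measure, $1\le i\le m$, $1\le j\le q$. For a word $z\in\{1,\dots,q\}^m$, put

$$p_z=q\sum_i1_{S_{iz_i}}\in\Omega_M,\qquad g_z=\frac{p_z-1}{q-1}.$$

Then $\|g_z\|_\infty=1$. If $z$ and $z'$ agree in a fraction $f$ of their positions, then $\langle g_z,p_{z'}\rangle=(qf-1)/(q-1)$.

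For fixed $z$ and uniformly random $z'$, Hoeffding's inequality bounds the probability of $|f-1/q|>\theta/2$ by $2e^{-m\theta^2/2}$. If $q\ge2^{4/\theta}$, this event forces $f>\theta/2$, so its probability is also at most $2^mq^{-\theta m/2}\le q^{-\theta m/4}$. For all $q\ge2$ the probability is therefore at most $2q^{-c_1m}$, with an absolute $c_1>0$. Greedy selection gives a family $\mathcal C$ of at least $q^{c_1m}/2$ pairs such that

$$|\langle g_z,p_{z'}\rangle|\le\theta\qquad(z\ne z').$$

In particular, (4) holds with $B=1$.

Write $\xi(x)=(\int_{S_{ij}}x)_{ij}\in\mathbb R^{mq}$, and let $|\cdot|$ be the Euclidean norm. We claim that at most $1/\theta$ members of $\mathcal C$ are active at $x$, provided that

$$\|\xi(x)-\xi'\|_1\le\tau/4\quad\text{for some }\xi'\text{ with }|\xi'|^2\le3/m. \tag{5}$$

Regard $g_z$ as the vector of its values on the cells. Then $g_z\cdot g_{z'}=\frac{mq}{q-1}\langle g_z,p_{z'}\rangle$. If $K$ members are active, suitable signs give

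$$\frac{K^2\tau^2}{16}\le\Big|\sum\pm g_z\Big|^2|\xi'|^2\le6(K+\theta K^2).$$

Since $\tau^2/16=12\theta$, the claim follows.

Note that $\xi_{ij}(x)\le2/m$ on $\Omega_M$. We choose the cutoff according to $r$.

If $r>2$, put $\chi(x)=\phi(m|\xi(x)|^2)$. It equals $1$ on $\Omega_M$, and (5) holds on its support. The derivatives of $y\mapsto\phi(|y|^2)$ are bounded independently of the dimension, and $|\xi(x)|\le\|x\|_1$. So we may take $L_j=Cm^{j/2}$ for $1\le j\le\nu+1$, which gives $L=Cm^{r/2}$.

If $1<r\le2$, choose a smooth $\zeta$ with bounded first and second derivatives and $(t-3)_+\le\zeta(t)\le(t-2)_+$. Put

$$H(x)=\frac1m\sum_{i,j}\zeta(m\,\xi_{ij}(x)),\qquad\chi=\phi(2+4H/\tau).$$

Then $\chi=1$ on $\Omega_M$. On $\Delta\cap\operatorname{supp}\chi$ we have $H\le\tau/4$, so (5) holds with $\xi'_{ij}=\min\{\xi_{ij}(x),3/m\}$. We may take $L_1=C$ and $L_2=Cm$, which gives $L=Cm^{r-1}$.

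In both cases $L=Cm^s$, with $C$ depending only on $r$. Apply Lemma 4.3 with $m=\lfloor c_2\varepsilon^{-\gamma}\rfloor$, for a small $c_2=c_2(r)>0$. Once $\varepsilon$ is small enough, depending only on $r$, it yields $N_r^{\rm ran}(\Omega_M,\varepsilon)\ge q^{c_1m/4}$. Since $q\ge\sqrt M$, the theorem follows. □

*Remark 4.1* Only the partition into $mq$ equal cells was used. So the lower bound already holds in dimension $mq=O(M\varepsilon^{-\gamma})$.

*Remark 4.2* All derivatives of these cutoffs vanish on $\Omega_M$. If the bounds defining $\mathcal S_r$ were imposed only on $\Omega_M$, the factor $\lambda$ in Lemma 4.3 could be chosen independently of $m$. For atomless $\mu$ and small $\varepsilon$, no finite number of evaluations would then suffice. Thus Theorem 3.1 depends on the smoothness of $T$ outside $\Omega$, although the method never evaluates $T$ there.

*Proof of Theorem 4.2* Suppose first that $\Omega$ is not weakly compact. By the Kadec–Pełczyński theorem [1, Sect. 5.2], a bounded subset of $L^1(\mu)$ that is not relatively weakly compact contains a sequence equivalent to the unit vector basis of $\ell^1$ whose closed span is complemented. Take such a sequence $(p_k)$ in $\Omega$. Composing its coordinate functionals with the projection gives $g_k\in X^*$ and $B$ with

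$$\langle g_k,p_l\rangle=1_{\{k=l\}},\qquad\sum_k|\langle g_k,x\rangle|\le B\|x\|_1.$$

At most $2B/\tau$ of the $g_k$ are active at any point of $\Delta$. By Lemma 4.2 with $N=\infty$, some positive multiple $\lambda\Phi$ belongs to $\mathcal S_r$ and has no $\varepsilon$-solution for $\varepsilon<\lambda\tau/2$. This proves (iii), and also (i) and (ii) for such $\Omega$.

Now let $\Omega$ be weakly compact but not norm compact. There are $p_k\in\Omega$ converging weakly to some $p$, with $\|p_k-p\|_1\to\delta>0$. Passing to a subsequence, we may assume that $h_k=\operatorname{sign}(p_k-p)$ converges weakly in $L^2$, and hence weak-star in $L^\infty$, to some $h$. Then $\langle h_k-h,p_k\rangle\to\delta$. After finitely many terms are discarded, the functions

$$g_k=\frac{h_k-h}{\langle h_k-h,p_k\rangle}$$

are uniformly bounded and weak-star null. We may also assume $|\langle g_k,p\rangle|<\tau/4$. An inductive choice of a further subsequence gives (4), together with $|\int g_kg_l|\le2^{-k-l}$ for $k\ne l$.

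The averages $f=K^{-1}\sum_{k\in I}\pm g_k$ with $|I|=K$ satisfy $\|f\|_\infty\le B$ and $\|f\|_2=O(K^{-1/2})$. Since $\Omega$ is uniformly integrable, we can fix $K$ so that $|\langle f,x\rangle|\le\tau/8$ for all these averages and all $x\in\Omega$.

Let $\mathcal C$ consist of the first $n\ge K$ pairs. Let $\mathcal F$ be the set of the above averages formed from them, so that $|\mathcal F|\le(2n)^K$. Put

$$\kappa=\frac{8K\log(2n)}{\tau},\qquad H(x)=\frac1\kappa\log\sum_{f\in\mathcal F}e^{\kappa\langle f,x\rangle},\qquad\chi=\phi(8H/\tau).$$

The function $H$ lies between $\max_f\langle f,x\rangle$ and this maximum plus $\tau/8$. Thus $\chi=1$ on $\Omega$, and fewer than $K$ members of $\mathcal C$ are active at each point of $\operatorname{supp}\chi$.

For $j\ge1$, the derivative $D^jH(x)(v_1,\dots,v_j)$ is $\kappa^{j-1}$ times the joint cumulant of the variables $\langle f,v_i\rangle$ under a probability measure on $\mathcal F$. Since $|\langle f,v_i\rangle|\le B\|v_i\|_1$, we obtain $\|D^j\chi\|\le C_j\kappa^{j-1}$, with $C_j$ independent of $n$.

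Lemma 4.3 therefore applies with $L=O((\log 2n)^{r-1})$. For $r>1$, taking $\log n$ to be a small multiple of $\varepsilon^{-1/(r-1)}$ proves (i). For $r=1$, letting $n\to\infty$ with $\varepsilon$ fixed and small proves (ii). □

**Corollary 4.1** *Let $\Omega$ be a nonempty closed convex set of densities.*

(i) *For $r>1$, $N_r(\Omega,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\Omega$ is weakly compact.*

(ii) *$N_1(\Omega,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\Omega$ is norm compact.*

(iii) *If $1<r\le2$ and $\Omega$ is bounded in $L^2$ but not compact in $L^1$, then $\log N_r(\Omega,\varepsilon)$ has exact order $\varepsilon^{-1/(r-1)}$ as $\varepsilon\to0$.*

*The same statements hold for $N_r^{\rm ran}$.*

*Proof* Corollary 3.1 and Theorem 4.2 give everything except sufficiency in (ii). On a norm compact set $\Omega$, every $T\in\mathcal S_1$ satisfies the (WSC) condition, so a solution exists. Every point of $\Omega$ within $\varepsilon/3$ of it is an $\varepsilon$-solution. It therefore suffices to evaluate $T$ on a finite $\varepsilon/3$-net of $\Omega$. □
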